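# A DIRECT CONVERGENCE PROOF FOR Q-LEARNING WITH DISCRETIZED STATES AND DECISIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang, Gao, Wu and Cybenko showed that Q-Learning on a grid approaches the optimal Q-value function of a continuous stochastic control problem as the grid is refined. This paper gives a short proof under the same assumptions. The iterates are compared directly with the continuous solution, and one inequality bounds their limiting error. No discretized dynamic program is solved, and no convergence theorem for Q-Learning or stochastic approximation is assumed. The same argument gives an error bound for on-line learning.

**Keywords:** Q-Learning, discretization, dynamic programming, stochastic control, almost sure convergence.

## 1. INTRODUCTION

Jiang, *et al.* (1999, Theorem 5) proved the convergence of discretized Q-Learning by passing through the solution of a finite Markov decision problem. This route, also taken by Kara, *et al.* (2023), has two parts. One shows that the finite solution is close to the continuous one (Bertsekas, 1975; Whitt, 1978; Tsitsiklis and Van Roy, 1996). The other shows that Q-Learning converges to the finite solution (Watkins and Dayan, 1992; Tsitsiklis, 1994; Szepesvári and Littman, 1999).

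In this paper one estimate replaces both parts. The sampling noise is measured at the continuous solution, and the tail of the noise series is added to the error. This gives $e\le\gamma e+\omega$, where $e$ bounds the limiting error, $\gamma$ is the discount factor, and $\omega$ is the oscillation of the continuous solution at the scale of the grid. Only two results are quoted: Banach's fixed point theorem, and the almost sure convergence of a martingale bounded in $L^2$ (Williams, 1991, Chapter 12).

## 2. MARKOV DECISION PROBLEMS AND Q-LEARNING

The state set $S$ and the decision set $U=\bigcup_{x\in S}U(x)$ are metric spaces, where $U(x)\neq\emptyset$ is the set of decisions allowed at $x$. Put
$$K_x=\{x\}\times U(x),\qquad K=\bigcup_{x\in S}K_x .$$
The distance between $z=(x,u)$ and $z'=(x',u')$ is written $\|z-z'\|=\|x-x'\|+\|u-u'\|$.

At a pair $z$, a noise $w$ is drawn with density $p(w|z)$. The reward is then $g(z,w)$ and the next state is $f(z,w)\in S$. The functions $f,g,p$ are measurable, and $0\le\gamma<1$. For a function $q$ on $K$, one step of dynamic programming is
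$$Tq(z)=\int\big[g(z,w)+\gamma V_q(f(z,w))\big]\,p(w|z)\,dw,\qquad V_q(x)=\sup_{K_x}q. \tag{1}$$
The optimal solution is $Q^*=\lim_{N\to\infty}T^N0$, and $V^*=V_{Q^*}$. Theorem 1 shows that these are well defined.

Q-Learning keeps a table on a finite set $Z\subset K$, and values a state $x$ through a nonempty subset $Z_x\subset Z$. These sets are specified in Section 3. Starting from $Q_0=0$, each entry $c\in Z$ is updated by
$$Q_k(c)=(1-\alpha_k)Q_{k-1}(c)+\alpha_k\big[r_k+\gamma V_{k-1}(y_k)\big],\qquad V_k(x)=\max_{Z_x}Q_k, \tag{2}$$
where $r_k=g(c,w_k)$ and $y_k=f(c,w_k)$. The learning rate $\alpha_k=\alpha_k(c)\in[0,1]$ and the sample $w_k=w_k(c)$ depend on the entry.

As usual, the rate is chosen before the sample is drawn. That is, if $\mathcal F_k$ is the history after step $k$, then $\alpha_k(c)$ is $\mathcal F_{k-1}$-measurable, and $w_k(c)$ has conditional density $p(\cdot|c)$ given $\mathcal F_{k-1}$. An entry that is not updated has $\alpha_k(c)=0$, so both synchronous and asynchronous updating are covered. The following conditions are imposed.

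**A.1:** With probability one, $\sum_k\alpha_k(c)=\infty$ and $\sum_k\alpha_k(c)^2<\infty$ for every $c\in Z$.

**A.2:** $|g|\le R$ for a constant $R$.

Put $B=R/(1-\gamma)$, so that $R+\gamma B=B$.

## 3. DISCRETIZATION PROCEDURE

Split $S$ into Borel cells $S_1,\dots,S_n$ with representatives $x^i\in S_i$, and choose a finite set $H\subset U$ that meets every $U(x^i)$. For $x\in S_i$ let
$$Z_x=\{x^i\}\times\big(U(x^i)\cap H\big),$$
and let $Z$ be the union of these sets. For $z\in K_x$, let $\hat z$ be a nearest point of $Z_x$. The table is extended to $K$ by $Q_k(z)=Q_k(\hat z)$. The grid sizes are
$$d_s=\max_i\sup_{x\in S_i}\|x-x^i\|,\qquad d_u=\max_i\sup_{x\in S_i}\sup_{u\in U(x)}\min_{u'\in U(x^i)\cap H}\|u-u'\| .$$

The assumptions on the control problem are those of Jiang, *et al.* (1999), with constants $F,L,M,O$.

**B.1:** $S$, $U$ and all $U(x)$ are compact. For $x,x'\in S$, every $u\in U(x)$ is within $F\|x-x'\|$ of some $u'\in U(x')$.

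**B.2:** $\|f(z,w)-f(z',w)\|\le L\|z-z'\|$ and $|g(z,w)-g(z',w)|\le M\|z-z'\|$ for all $z,z',w$.

**B.3:** $\int|p(w|z)-p(w|z')|\,dw\le O\|z-z'\|$ for all $z,z'$.

## 4. CONVERGENCE ANALYSIS

For a bounded function $q$ on $K$, define
$$\omega_q(t)=\sup\{|q(z)-q(z')| : \|z-z'\|\le t\}.$$
Call two nonempty sets $A,A'\subset K$ *$t$-close* if each point of either set is within $t$ of some point of the other. For such sets,
$$\Big|\sup_Aq-\sup_{A'}q\Big|\le\omega_q(t). \tag{3}$$
By B.1, the sets $K_x$ and $K_{x'}$ are $(1+F)\|x-x'\|$-close. Put $h=(1+F)(d_s+d_u)$. The definitions of $d_s,d_u$ and the inclusion $Z_x\subset K_{x^i}$ for $x\in S_i$ then show that
$$\|z-\hat z\|\le h,\qquad K_x\text{ and }Z_x\text{ are }h\text{-close}. \tag{4}$$

**Theorem 1:** Under A.2 and B.1–B.3, the limit $Q^*$ exists, is uniformly continuous, and satisfies $|Q^*|\le B$ and $TQ^*=Q^*$.

**Proof:** The uniformly continuous functions $q:K\to[-B,B]$ form a complete metric space under the supremum norm. For such a $q$, Inequality (3) gives
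$$|V_q(x)-V_q(x')|\le\omega_q\big((1+F)\|x-x'\|\big).$$
Hence the bracket in Equation (1) is measurable, and it is bounded by $R+\gamma B=B$. Replace $z$ by $z'$ first in the bracket, using B.2, and then in the density, using B.3. This gives
$$\omega_{Tq}(t)\le Mt+\gamma\,\omega_q\big((1+F)Lt\big)+BOt .$$
Thus $T$ maps the space into itself. Since $\|Tq-Tq'\|_\infty\le\gamma\|q-q'\|_\infty$, Banach's theorem shows that $T^N0$ converges to a fixed point in this space. **Q.E.D.**

Write $\omega=\omega_{Q^*}$. This function does not depend on the grid, and $\omega(t)\to0$ as $t\to0$.

**Theorem 2:** Under A.1–A.2 and B.1–B.3, for every grid, with probability one,
$$\limsup_{k\to\infty}\|Q_k-Q^*\|_\infty\le\frac{\omega(h)}{1-\gamma}. \tag{5}$$
Consequently $Q_k$ converges to $Q^*$ almost surely, uniformly on $K$, as $k\to\infty$ and then $d_s+d_u\to0$. Explicitly, for every $\varepsilon>0$ there is a $\delta>0$ such that every grid with $d_s+d_u<\delta$ satisfies
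$$P\big\{\|Q_k-Q^*\|_\infty<\varepsilon\text{ for all sufficiently large }k\big\}=1 .$$

**Proof:** Induction in Equation (2) gives $|Q_k|\le B$. Therefore
$$e_k=\max_{c\in Z}|Q_k(c)-Q^*(c)|+\omega(h)$$
has a finite upper limit $e$. Compare $Q_k(z)$ with $Q^*(\hat z)$, and $V_k(x)$ with $\max_{Z_x}Q^*$. By (3) and (4),
$$\|Q_k-Q^*\|_\infty\le e_k,\qquad\|V_k-V^*\|_\infty\le e_k. \tag{6}$$
So it suffices to show that $e\le\gamma e+\omega(h)$ almost surely.

Fix $c\in Z$ and put
$$\xi_k=r_k+\gamma V^*(y_k)-Q^*(c).$$
Then $|\xi_k|\le2B$, and $E\{\xi_k|\mathcal F_{k-1}\}=TQ^*(c)-Q^*(c)=0$. It follows that $\sum_k\alpha_k\xi_k$ converges almost surely. Indeed, for an integer $\ell$, keep only the terms with $\alpha_1^2+\dots+\alpha_k^2\le\ell$. The partial sums then form a martingale with second moments at most $4B^2\ell$, so they converge. By A.1, almost surely some $\ell$ keeps every term.

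Now fix a sample path on which A.1 holds and this series converges for every entry. Add the tail of the series to the error:
$$s_k=\sum_{j>k}\alpha_j\xi_j\to0,\qquad D_k=Q_k(c)-Q^*(c)+s_k .$$
Since $s_k=s_{k-1}-\alpha_k\xi_k$, Equation (2) becomes
$$D_k=(1-\alpha_k)D_{k-1}+\alpha_k\big[\gamma(V_{k-1}-V^*)(y_k)+s_{k-1}\big]. \tag{7}$$
Let $\beta>\gamma e$. By (6), the bracket has absolute value at most $\beta$ for all $k$ beyond some $m$. For these $k$,
$$|D_k|-\beta\le(1-\alpha_k)\big(|D_{k-1}|-\beta\big)\le\dots\le\big(|D_m|-\beta\big)\prod_{j=m+1}^k(1-\alpha_j).$$
The product tends to zero because $\sum_j\alpha_j=\infty$. As $s_k\to0$ and $\beta>\gamma e$ was arbitrary,
$$\limsup_{k\to\infty}|Q_k(c)-Q^*(c)|\le\gamma e .$$
Taking the maximum over the finitely many $c\in Z$ gives $e\le\gamma e+\omega(h)$. **Q.E.D.**

## 5. DISCUSSIONS

*Relation to earlier proofs.* The finite-horizon inductions of Jiang, *et al.* (1999) can be shortened by an aggregation bound of the form "oscillation divided by $1-\gamma$" (Tsitsiklis and Van Roy, 1996; Li and Bertsekas, 2025). Such a proof still needs the continuity of $Q^*$, the solution of the finite problem, the aggregation bound, and the convergence theorem for finite Q-Learning. The last of these is the longest part. Watkins and Dayan (1992) and Regehr and Ayoub (2021) prove it by constructing an action-replay process. Tsitsiklis (1994) uses auxiliary noise processes and an induction over shrinking bounds. Belomestny, *et al.* (2026) use martingale convergence within a separate lemma on weighted noise sums.

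Of these four ingredients, only the continuity of $Q^*$ is a separate step above. The discretization adds the single term $\omega(h)$ to $e_k$, and the finite convergence theorem is the special case $h=0$.

The individual devices have precedents:

- Measuring the noise at the fixed point is used by Szepesvári and Littman (1999) and Wainwright (2019), who compare the iterates with an auxiliary recursion.
- Adding a noise tail to the iterate is the perturbed-state device of stochastic approximation (Kushner and Yin, 2003).
- Bounding an upper limit in terms of itself is familiar from approximate value iteration (Bertsekas and Tsitsiklis, 1996).
- Theorem 1 is standard. Its estimate is that of Bertsekas (1975) and Jiang, *et al.* (1999), with a modulus of continuity in place of a Lipschitz constant.

The contribution here is to apply these devices together at the continuous solution, which reduces the analysis to Equation (7).

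*The meaning of the limit.* Theorem 2 takes the limits in the order used in the original proof, which fixes a fine grid and then lets $k\to\infty$. Equation (41) of Jiang, *et al.* (1999) prints the conclusion as $P\{|Q_k(z)-Q^*(z)|=0\}\to1$, with both limits under one sign. Neither exact equality nor an unrestricted joint limit holds in general. To see this, take one state, $U=[0,1]$ and $0<\gamma<1$. Update every entry at every step, with independent samples and $\alpha_k=1/(k+1)$.

If $g\equiv1$, then $Q^*=B=1/(1-\gamma)$, while every entry of $Q_k$ equals
$$v_k=B-B\prod_{j=1}^k\big(1-(1-\gamma)\alpha_j\big).$$
Thus $v_k\to B$, but equality never occurs.

Next let $g=w=\pm1$ with equal probabilities, so that $Q^*=0$. Run $k$ steps on a grid of $4^k$ equally spaced decisions. With probability at least $1-\exp(-2^k)$, some entry receives $+1$ at every step. On that event $V_j=v_j$ for $j\le k$, because the update is monotone. Hence, for fixed $z$,
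$$Q_k(z)=\frac1{k+1}\sum_{j=1}^k\big(w_j(\hat z)+\gamma v_{j-1}\big).$$
So along these grids $Q_k(z)$ tends in probability to $\gamma B\ne Q^*(z)$. The time needed to reach a given accuracy must therefore be allowed to depend on the grid. It must also depend on the sample path, since on a fixed grid $Q_k\equiv v_k$ has positive probability for every $k$.

*On-line learning.* Jiang, *et al.* (1999) restrict their theorem to off-line sampling, because the aggregated on-line process need not be Markovian. The proof above does not use that process. Suppose the sample for entry $c$ is drawn at an $\mathcal F_{k-1}$-measurable pair $z_k\in K$ with $\|z_k-c\|\le h$, such as the current state and decision of the real system when $\hat z_k=c$. Define $\xi_k=r_k+\gamma V^*(y_k)-Q^*(z_k)$, which again has conditional mean zero. The bracket in Equation (7) gains the term $Q^*(z_k)-Q^*(c)$, of size at most $\omega(h)$. Hence $e\le\gamma e+2\omega(h)$, and (5) holds with its right side doubled under any exploration rule that satisfies A.1.

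This bounds the on-line error but does not assert that the iterates converge on a fixed grid. Such convergence is proved by Kara, *et al.* (2023) under an ergodicity assumption, and by Majeed and Hutter (2018) when $Q^*$ is constant on the aggregated classes.
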